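# Tight Mistake Bounds for the Filtering-Ranking Perceptron with Local Features, and the Effect of a Single False Positive

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FR-Perceptron of Carreras, Màrquez and Castro trains a word filter and a phrase ranker together. Its authors analyzed it when both layers are separable. They asked for a mistake bound as good as that of independent training, and for convergence when the filter may have false positives. We show that both goals are unattainable for this algorithm. Let $A$ and $B$ be the squared radius-to-margin ratios of the filter and the ranker, and let $n$ bound the sentence length. For local phrase features, and parameters above absolute constants, the worst-case number of mistakes is $\Theta(nA\sqrt B+B)$, against $2A+B$ for independent training. If a single word of the training set may be a false positive, no bound in $n$, $A$ and $B$ exists. With constant margins and sentences of at most three words, the algorithm can then simulate any space-bounded computation, under every order that keeps visiting all examples, and deciding its convergence is PSPACE-complete. With features that inspect the preceding chunks, convergence is undecidable. On the simulating samples, deleting the one word or disabling the filter leaves exactly two mistakes. All constructions are chunking problems with exact decoding.

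**Keywords:** Online Learning, Perceptrons, Mistake Bounds, Learned Pruning, Partial Parsing, Computational Complexity

## 1. Introduction

Structured predictors often discard most candidates with a cheap filter before ranking the rest. Carreras, Màrquez and Castro (2005), henceforth CMC, proposed to train both components from the errors in the final output. Their FR-Perceptron corrects a false positive of the filter only when it leads to a wrong phrase. The design is thus meant for data on which the filter cannot be perfect.

The convergence theorem of CMC nevertheless assumes that a perfect filter exists, as well as a ranker that is perfect without any filter. Its bound involves the sample size and the norms of weight vectors met during the run. In their concluding section, CMC set two goals. One is a bound that matches independent training under the same two hypotheses. The other is a convergence theorem that tolerates one-sided errors of the filter.

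Without a filter, the algorithm is the structured perceptron of Collins (2002), whose analysis extends that of Novikoff (1962). Kulesza and Pereira (2007) and Huang, Fayong and Guo (2012) showed that this perceptron can fail on separable data when inference is inexact. The latter work also isolated the property that restores convergence, namely that each update corrects a violation. It covers the updates of Collins and Roark (2004) and Daumé and Marcu (2005). In those counterexamples the fault lies with a fixed search procedure. In the FR-Perceptron the search over candidates is exact, and the pruning is itself learned and corrected whenever it blocks a gold phrase. We know of no published lower bound for this interaction.

Regarding the complexity of learning dynamics, the closest work is by Chatziafratis, Roughgarden and Wang (2019). They showed that online gradient descent can encode polynomial-space computations when both the examples and their order are chosen adversarially. The general idea of storing a computation in the weights is taken from them. Abbe and Sandon (2020) emulate efficient learning algorithms by stochastic gradient descent on specially designed networks. For the ordinary perceptron, however, convergence itself is easy to decide, since it is equivalent to linear separability.

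In this paper we answer both questions of CMC in the negative. First, for phrase features that do not depend on the other phrases, we determine the worst-case number of mistakes under their hypotheses up to a constant factor. The costs of the two layers multiply. The analysis also corrects their Lemma 1, which lacks a factor of order $n$.

Second, we keep the ranker hypothesis and exempt one word of the sample from the filter hypothesis. The two layers can then undo each other's progress indefinitely, and we use this loop to drive an arbitrary computation. The margins are absolute constants. After two initial mistakes, at most one training sentence is misparsed at any time, so the simulation needs no control over the order of the examples.

Section 2 fixes the setting. Section 3 proves the tight mistake bound. Section 4 treats one-sided errors with local features, and Section 5 treats features that depend on context. Section 6 discusses the scope of the results.

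## 2. Phrase Recognition with the FR-Perceptron

### 2.1. The Model and the Algorithm

As in the analysis of CMC, there is one phrase type. A sentence $x$ has at most $n$ words. We identify its $i$-th word with its feature vector $\mathbf x_i$. A *phrase* is an interval $(i,j)$ of positions. A *solution* is a set of pairwise disjoint phrases (chunking) or of pairwise non-crossing phrases (hierarchical recognition). In both cases every subset of a solution is a solution. Our upper bounds hold in both cases, and our constructions use chunking. A *sample* is a finite list of sentences $x$, each with a gold solution $y$.

A phrase $p$ has a feature vector $\phi(p,x,z)$ in the context of a solution $z$. We put $\Phi(z)=\sum_{p\in z}\phi(p,x,z)$, leaving $x$ implicit. The features are *local* if they do not depend on $z$. We write $\phi(i,j)$ when the other arguments are clear.

The learner holds two *filters* $\mathbf w_S,\mathbf w_E$ and a *ranker* $\mathbf w$, all initially zero. A filter *accepts* a word if their inner product is positive, and *rejects* it otherwise. The set of candidates is
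$$F(x)=\{(i,j):\ i\le j,\ \mathbf w_S\cdot\mathbf x_i>0,\ \mathbf w_E\cdot\mathbf x_j>0\}.$$
The prediction $\hat y$ maximizes $\mathbf w\cdot\Phi(z)$ over the solutions $z\subseteq F(x)$. CMC do not specify how ties are broken. We prefer fewer phrases, and then use lexicographic order. The mistake upper bounds hold for any convention, and the simulations of Sections 4 and 5 meet a tie only at $\mathbf w=\mathbf 0$.

A *mistake* is a visit to a sentence with $\hat y\ne y$. It triggers the following feedback (CMC, Figure 1).

- For each missed phrase $(i,j)\in y\setminus\hat y$, add $\mathbf x_i$ to $\mathbf w_S$ if $\mathbf w_S$ rejects it, and add $\mathbf x_j$ to $\mathbf w_E$ if $\mathbf w_E$ rejects it. These are *type-A* updates. If the phrase is a candidate, add its feature vector to $\mathbf w$.
- For each wrong phrase $(i,j)\in\hat y\setminus y$, subtract its feature vector from $\mathbf w$. Subtract $\mathbf x_i$ from $\mathbf w_S$ if no gold phrase starts at $i$, and subtract $\mathbf x_j$ from $\mathbf w_E$ if no gold phrase ends at $j$. These last two are *type-B* updates.

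All tests use the old weights, each position updates each filter at most once per visit, and features are evaluated in the context $\hat y$. A *filter stage* is a mistake with a type-A or type-B update.

CMC visit the sample cyclically. More generally, a schedule of visits is *fair* if it visits every sentence infinitely often. Reshuffling at each epoch is fair, and so is uniform sampling, with probability one. The algorithm *converges* if it makes finitely many mistakes.

### 2.2. Separability

The two hypotheses of CMC are as follows.

DEFINITION 1. *A sample is ranker-separable with constant $B$ if there are a unit vector $\mathbf w^*$ and numbers $R,\delta>0$, with $R^2/\delta^2\le B$, such that*
$$\mathbf w^*\cdot(\Phi(y)-\Phi(z))\ge\delta,\qquad \|\Phi(y)-\Phi(z)\|\le R$$
*for every example $(x,y)$ and every solution $z\ne y$, filtered or not.*

DEFINITION 2. *Let $R_{SE}$ be the largest norm of a word. A sample is start-end separable with constant $A$ if there are unit vectors $\mathbf w_S^*,\mathbf w_E^*$ and $\gamma>0$, with $R_{SE}^2/\gamma^2\le A$, such that $\mathbf w_S^*\cdot\mathbf x_i\ge\gamma$ when a gold phrase starts at $i$, $\mathbf w_S^*\cdot\mathbf x_i\le-\gamma$ otherwise, and likewise for ends.*

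To allow one-sided errors, we let some words score at least $\gamma$ where Definition 2 demands at most $-\gamma$. We call these word occurrences *false positives*.

Under Definitions 1 and 2, independent training makes at most $2A+B$ updates. Each filter, trained word by word, makes at most $A$ (Novikoff, 1962), and the unfiltered ranker makes at most $B$ (Collins, 2002).

## 3. The Mistake Bound under Both Hypotheses

Features are local throughout this section.

### 3.1. Upper Bound

LEMMA 1. *On a sample that is start-end separable with constant $A$, every schedule has at most $A(n+1)^2/(2n)\le 2nA$ filter stages.*

*Proof.* Consider the first $T$ stages that update $\mathbf w_S$. Let $k_t\in[1,n]$ be the number of positions updated in the $t$-th of them, and let $N=\sum_t k_t$. Each position contributes a vector $\mathbf v=\pm\mathbf x_i$ with $\mathbf w_S^*\cdot\mathbf v\ge\gamma$ and $\mathbf w_S\cdot\mathbf v\le0$. For type B, the second inequality holds because the word was accepted. Hence
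$$\gamma^2N^2\le\|\mathbf w_S\|^2\le R_{SE}^2\sum_t k_t^2 .$$
Since $k_t^2\le(n+1)k_t-n$, we get $nT\le(n+1)N-N^2/A\le A(n+1)^2/4$. The same holds for $\mathbf w_E$. □

Next we look at the ranker. Put $y'=y\cap F(x)$. Since $y\cap\hat y\subseteq y'$, the ranker update is $\Delta=\Phi(y')-\Phi(\hat y)$. The solution $y'$ was available to the decoder, so
$$\mathbf w\cdot\Delta\le0. \tag{1}$$
Thus every update corrects a violation, though possibly in favor of the wrong target $y'$. We can now argue as for the perceptron on non-separable data (Freund & Schapire, 1999; Mohri & Rostamizadeh, 2013).

LEMMA 2. *Let the sample be ranker-separable with constant $B$. If $K$ of the first $M$ mistakes are filter stages, then $M\le2K\sqrt B+4B$.*

*Proof.* Write $\Delta=(\Phi(y)-\Phi(\hat y))-(\Phi(y)-\Phi(y'))$. Then $\|\Delta\|\le2R$, so (1) gives $\|\mathbf w\|\le2R\sqrt M$ after $M$ mistakes. If $y'=y$, then $\mathbf w^*\cdot\Delta\ge\delta$. Otherwise the mistake is a filter stage and $\mathbf w^*\cdot\Delta\ge\delta-R$. Therefore $M\delta-KR\le2R\sqrt M$, and
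$$M\le K\sqrt B+2\sqrt{BM}\le K\sqrt B+M/2+2B.\qquad □$$

### 3.2. A Sentence that Misleads the Ranker

In all constructions, the symbols $\mathbf b,\mathbf c,\mathbf e_i,\mathbf f_i,\mathbf q_i$ denote orthonormal word features, and $\mathbf h,\mathbf r,\mathbf g,\mathbf g_1,\mathbf g_2$ denote orthonormal phrase features.

For an integer $k\ge1$, the *trap* $T_k(\mathbf x_1,\mathbf x_2,\mathbf x_3)$ is the sentence with these three words and gold solution $\{(1,1),(2,2),(3,3)\}$. Its phrase features are
$$\phi(1,1)=\phi(3,3)=\mathbf h,\qquad \phi(2,2)=(2k+2)\mathbf h-\mathbf r,\qquad \phi(1,3)=2\mathbf h+2k\mathbf r,$$
and $\phi(1,2)=\phi(2,3)=\mathbf 0$.

LEMMA 3. *A trap has the following properties.*

1. *Every solution $z\neq y$ satisfies $(\mathbf h+\mathbf r)\cdot(\Phi(y)-\Phi(z))\ge1$ and $\|\Phi(y)-\Phi(z)\|^2\le37k^2$.*
2. *Suppose that both filters accept $\mathbf x_1$ and $\mathbf x_3$ and reject $\mathbf x_2$, and that $\mathbf w\cdot\mathbf h>0$ and $\mathbf w\cdot\mathbf r>0$. Then a visit adds $\mathbf x_2$ to both filters, subtracts $2k\mathbf r$ from $\mathbf w$, and changes nothing else.*

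*Proof.* For $z=\{(1,3)\}$ the difference is $(2k+2)\mathbf h-(2k+1)\mathbf r$. For any other $z\ne y$ it is the sum of the features of a nonempty set of gold phrases. These phrases score $1$, $2k+1$ and $1$ under $\mathbf h+\mathbf r$, and the sum has squared norm at most $(2k+4)^2+1$. This gives part 1.

In part 2 the candidates are $(1,1)$, $(3,3)$ and $(1,3)$, and the unique best solution is $\{(1,3)\}$. The middle word receives both type-A updates. The ranker changes by $2\mathbf h-(2\mathbf h+2k\mathbf r)$. There is no type-B update, because position 1 is a gold start and position 3 is a gold end. □

### 3.3. Lower Bound

The plan is to force about $nA$ filter stages, each of which does damage that takes the ranker about $\sqrt B$ mistakes to repair.

LEMMA 4. *For all integers $n\ge3$ and $d,k\ge1$, there is a sample with sentences of at most $n$ words that satisfies Definitions 1 and 2 with $A=12d+2$ and $B=74k^2$, and whose first epoch has at least $d(1+\lfloor n/2\rfloor)$ filter stages and at least $ndk$ mistakes.*

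*Proof.* We use three kinds of sentences, with $1\le i\le d$.

- $P(\mathbf v)$ has the single word $\mathbf b$. Its only phrase is gold and has feature vector $\mathbf v$.
- $U_i$ is the trap $T_k(\mathbf b,\ \mathbf e_i+\mathbf f_i,\ \mathbf b)$.
- $V_i$ has the $n$ words $\mathbf q_i,\mathbf e_i,\dots,\mathbf e_i,-\mathbf q_i$ and gold solution $\{(1,n)\}$. Here $\phi(1,n)=(2k+1)\mathbf h$ and $\phi(j,j)=\frac{2k}{n-2}\mathbf r$ for $1<j<n$. All other phrase features are zero.

*Separability.* Let $\mathbf w_S^*$ and $\mathbf w_E^*$ be the normalizations of $\mathbf b+\sum_i(2\mathbf f_i-\mathbf e_i\pm\mathbf q_i)$, with the sign $+$ for starts and $-$ for ends. Before normalization every word scores $\pm1$, with the required sign. So $\gamma^2=1/(6d+1)$ and $R_{SE}^2=2$, which gives $A=12d+2$.

We will use $P(\mathbf v)$ only for $\mathbf v\in\{\mathbf h+\mathbf r,\ \mathbf r+k\mathbf g,\ \mathbf r-k\mathbf g\}$. These sentences satisfy the inequalities of Lemma 3(1). So does $V_i$, where every $z\ne y$ has $\Phi(z)=\lambda\mathbf r$ with $0\le\lambda\le2k$. Taking $\mathbf w^*=(\mathbf h+\mathbf r)/\sqrt2$ gives $B=74k^2$.

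*Repairs.* A *repair* is the pair $P(\mathbf r+k\mathbf g),P(\mathbf r-k\mathbf g)$ repeated $k$ times. Suppose that both filters accept $\mathbf b$ and that a repair starts at $\mathbf w=\mathbf h+(1-2k)\mathbf r$. By induction, after $j<k$ pairs we have $\mathbf w=\mathbf h+(1-2k+2j)\mathbf r$. Indeed, the first phrase of the next pair scores $1-2k+2j<0$ and is missed. The second then scores $2-2k+2j-k^2<0$ and is missed too, so the pair adds $2\mathbf r$. The repair therefore makes $2k$ mistakes, leaves the filters unchanged, and ends at $\mathbf w=\mathbf h+\mathbf r$.

*The sample.* Begin with two copies of $P(\mathbf h+\mathbf r)$. The first sets both filters to $\mathbf b$, and the second sets $\mathbf w=\mathbf h+\mathbf r$. Then, for $i=1,\dots,d$, list $U_i$, then $V_i$, then $\lfloor n/2\rfloor-1$ further copies of $U_i$. Follow each of these sentences with a repair.

We check that each listed $U_i$ and $V_i$ is a filter stage that takes $\mathbf w$ from $\mathbf h+\mathbf r$ to $\mathbf h+(1-2k)\mathbf r$. When block $i$ begins, the filters have weight 1 on $\mathbf b$ and weight 0 on $\mathbf e_i,\mathbf f_i,\mathbf q_i$. Lemma 3(2) applies to the first $U_i$, which adds $\mathbf e_i+\mathbf f_i$ to both filters.

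In $V_i$, both filters now accept the inner words and reject the outer ones. The prediction consists of all $n-2$ inner singletons. The gold phrase is not a candidate, so the ranker changes by $-2k\mathbf r$. Type-B updates subtract $(n-2)\mathbf e_i$ from both filters, and type-A updates affect only the coordinate $\mathbf q_i$.

After $j$ further copies of $U_i$, the word $\mathbf e_i+\mathbf f_i$ scores $4-n+2j$ in both filters. This is at most 0 for $j\le\lfloor n/2\rfloor-2$, so Lemma 3(2) applies to every listed copy.

We have found $d(1+\lfloor n/2\rfloor)\ge nd/2$ filter stages, each followed by $2k$ mistakes. □

Lemma 1 of CMC, restated as part 1 of their Theorem 2, asserts at most $2A$ filter stages. For $d=1$ and $n=56$ our sample has at least 29, while $2A=28$. The discrepancy arises because Novikoff's bound concerns one word per update, whereas the feedback rule updates many words at once.

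The lemmas combine into the first main result.

THEOREM 1. *Consider samples with local features and sentences of at most $n$ words that satisfy Definitions 1 and 2 with constants $B$ and $A$, respectively.*

1. *Under every schedule, the FR-Perceptron makes at most $4nA\sqrt B+4B$ mistakes.*
2. *There is an absolute constant $c>0$ such that, for all $n\ge3$, $A\ge14$ and $B\ge74$, some such chunking sample causes at least $c\,(nA\sqrt B+B)$ mistakes under the cyclic schedule.*

*Proof.* Part 1 follows from Lemmas 1 and 2. For part 2, Lemma 4 with $d=\lfloor(A-2)/12\rfloor$ and $k=\lfloor\sqrt{B/74}\rfloor$ gives $\Omega(nA\sqrt B)$ mistakes. The sample $P(\mathbf v_1),\dots,P(\mathbf v_{\lfloor B\rfloor})$, with orthonormal $\mathbf v_j$, also satisfies both definitions, and each of its phrases is missed in the first epoch. Take whichever sample causes more mistakes. □

## 4. One-Sided Errors

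Features remain local in this section. We first note that false positives are harmless for convergence if the ranker hypothesis is strengthened to separate individual phrases.

PROPOSITION 1. *Let a sample be start-end separable with any number of false positives. Suppose that some $\mathbf w^*$ gives every gold phrase a positive score and every other phrase a negative score. Then the FR-Perceptron converges under every schedule.*

*Proof.* A mistake that adds or subtracts the features of at least one phrase increases $\mathbf w^*\cdot\mathbf w$ by at least a positive constant. By (1), it increases $\|\mathbf w\|^2$ by at most a constant. So there are finitely many such mistakes. Every later mistake consists of type-A updates only. It increases $\mathbf w_S^*\cdot\mathbf w_S+\mathbf w_E^*\cdot\mathbf w_E$ by at least $\gamma$, and $\|\mathbf w_S\|^2+\|\mathbf w_E\|^2$ by at most a constant. These mistakes are also finite in number. □

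Under Definition 1, which separates whole solutions, the two layers can corrupt each other. A blocked gold phrase misleads the ranker, the ranker then predicts a phrase on a false positive, and the resulting type-B update blocks another gold phrase. We now show how to program this loop.

### 4.1. Nets

We use a restricted form of safe Petri net.

DEFINITION 3. *A net consists of a finite set of places, an initial set $\mu_0$ of two places, and a nonempty finite set of rules $t: I_t\to O_t$. Here $I_t$ and $O_t$ are disjoint sets of places with $|I_t|=2$ and $|O_t|\le3$. A marking is a set $\mu$ of places. Rule $t$ is enabled at $\mu$ if $I_t\subseteq\mu$ and $O_t\cap\mu=\emptyset$, and firing it gives $(\mu\setminus I_t)\cup O_t$. The net is deterministic if at most one rule is enabled at every marking reachable from $\mu_0$. It halts if it reaches a marking with no enabled rule.*

Give each place its own word coordinate, orthogonal to $\mathbf b$ and $\mathbf c$. Identify markings with their indicator vectors, and put $\mathbf v_t=\mathbf 1_{O_t}-\mathbf 1_{I_t}$. Firing $t$ adds $\mathbf v_t$ to $\mu$, and
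$$\mu\cdot\mathbf v_t=-2\ \text{ if $t$ is enabled},\qquad -1\le\mu\cdot\mathbf v_t\le3\ \text{ otherwise}. \tag{2}$$

The next lemma adapts a standard encoding (see Jones, Landweber, & Lien, 1977) to our restrictions.

LEMMA 5. *Fix a deterministic one-tape Turing machine. Given an input on which it stays within cells $1,\dots,s$, one can build in time polynomial in $s$ a deterministic net with $O(s)$ rules. The net fires at least once per machine step, and halts if and only if the machine does.*

*Proof.* Use a place $[i,a]$ for "cell $i$ holds $a$" and a place $\langle q,i\rangle$ for "the head is at $i$ in state $q$". Let $a_1\dots a_s$ be the initial tape and $q_0$ the initial state. Take fresh pairs of places $J_1,\dots,J_s$, and set $\mu_0=J_1$. The tape is loaded by the rules $J_i\to J_{i+1}\cup\{[i,a_i]\}$ for $i<s$, and $J_s\to\{\langle q_0,1\rangle,[s,a_s]\}$.

Suppose that in state $q$, reading $a$ at cell $i$, the machine writes $a'$, enters $q'$ and moves to $i'\in[1,s]$. Take a fresh pair $J$ and add the rules
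$$\{\langle q,i\rangle,[i,a]\}\to J,\qquad J\to\{\langle q',i'\rangle,[i,a']\}.$$
At every reachable marking, the only enabled rule is the next loading step or the next half of a machine step, if there is one. □

### 4.2. Simulating a Net

For a net $\mathcal N$, the sample $S(\mathcal N)$ contains one trap for each rule $t$,
$$X_t=T_1\big(\mu_0+\tfrac32\mathbf c,\ \ \mathbf v_t+\mathbf c,\ \ 2\mathbf b-\mathbf v_t\big).$$
It contains one further sentence $Z$, which has the single word $\mathbf c$, an empty gold solution, and $\phi(1,1)=-2\mathbf r$.

By Lemma 3(1) and inspection of $Z$, the vector $(\mathbf h+\mathbf r)/\sqrt2$ makes the sample ranker-separable with $B=74$. Every word has norm at most 3 and scores at least $1/\sqrt2$ under $(\mathbf b+\mathbf c)/\sqrt2$. Every word outside $Z$ is a gold start and a gold end. So the sample is start-end separable with $A=18$ and one false positive, the word of $Z$.

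LEMMA 6. *Let $\mathcal N$ be deterministic. Under every fair schedule, the FR-Perceptron makes exactly $2\tau+3$ mistakes on $S(\mathcal N)$ if $\mathcal N$ halts after $\tau$ firings, and infinitely many otherwise. It makes exactly two mistakes if $Z$ is deleted, or if the filter is disabled so that all phrases are candidates.*

*Proof.* For each marking $\mu$ define a *high* and a *low* state:

| State | $\mathbf w_S=\mathbf w_E$ | $\mathbf w$ |
|---|---|---|
| $H(\mu)$ | $\mu+\frac52\mathbf c+2\mathbf b$ | $6\mathbf h-\mathbf r$ |
| $L(\mu)$ | $\mu+\frac32\mathbf c+2\mathbf b$ | $6\mathbf h+\mathbf r$ |

In both states the filters accept $\mathbf c$ and the first word of each $X_t$. They also accept its third word, which scores $4-\mu\cdot\mathbf v_t\ge1$. By (2), they reject the middle word exactly when the state is $L(\mu)$ and $t$ is enabled at $\mu$.

Write $\mathbf w=6\mathbf h+\sigma\mathbf r$ with $\sigma=\pm1$. The gold phrases of $X_t$ score $6$, $24-\sigma$ and $6$, while $(1,3)$ scores $12+2\sigma$. So $X_t$ is parsed correctly whenever its middle word is accepted. The phrase of $Z$ scores $-2\sigma$. The run is therefore as follows.

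*Start.* While $\mathbf w=\mathbf 0$ every prediction is empty, so $Z$ is correct. The first trap visited adds its three words to both filters. Their sum is $\mu_0+\frac52\mathbf c+2\mathbf b$, whichever trap it is. All words are now accepted. The next trap visited adds the features of its gold phrases, whose sum is $6\mathbf h-\mathbf r$, to the ranker. After two mistakes the state is $H(\mu_0)$.

*From $H(\mu)$.* Only $Z$ is misparsed. Visiting it adds $2\mathbf r$ to the ranker and subtracts $\mathbf c$ from both filters. The new state is $L(\mu)$.

*From $L(\mu)$.* If no rule is enabled, every sentence is correct. Otherwise only $X_t$ is misparsed, where $t$ is the enabled rule. By Lemma 3(2), visiting it adds $\mathbf v_t+\mathbf c$ to both filters and subtracts $2\mathbf r$ from the ranker. The new state is $H(\mu+\mathbf v_t)$.

Fairness ensures that each of these steps takes place. A halting run thus has two initial mistakes, $\tau+1$ mistakes on $Z$, and $\tau$ further mistakes on traps.

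Without $Z$, the run stops at $H(\mu_0)$. Without the filter, the first trap sets $\mathbf w=6\mathbf h-\mathbf r$, the next visit to $Z$ sets $\mathbf w=6\mathbf h+\mathbf r$, and all sentences are then correct. □

### 4.3. The Complexity of Convergence

To show that the simulation is as strong as local features allow, we need a bound on the weights. Boundedness is the perceptron cycling theorem (Block & Levin, 1970), and quantitative versions are due to Amaldi and Hauser (2005). For completeness we prove the form that we use.

LEMMA 7. *Let $\mathcal V\subset\mathbb Z^D$ be a finite set of vectors of norm at most $\Lambda$, where $\Lambda\ge1$. Start from $\mathbf u=\mathbf 0$ and repeatedly add some $\mathbf v\in\mathcal V$ with $\mathbf u\cdot\mathbf v\le0$. Then $\|\mathbf u\|\le Q^D$ at all times, where $Q=3\Lambda^{D+2}$.*

*Proof.* Let $W$ range over the subspaces spanned by subsets of $\mathcal V$, including $\{\mathbf 0\}$. Define
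$$\Psi(\mathbf u)=\max_W\big(\operatorname{dist}(\mathbf u,W)^2+Q^{2\dim W}\big).$$
We have $\|\mathbf u\|^2\le\Psi(\mathbf u)$ and $\Psi(\mathbf 0)\le Q^{2D}$, so it suffices to show that $\Psi$ never increases. Let $\mathbf u'=\mathbf u+\mathbf v$, and let $W$, of dimension $j$, attain the maximum at $\mathbf u'$. We show that $\operatorname{dist}(\mathbf u,W)\ge\operatorname{dist}(\mathbf u',W)$. This is clear if $\mathbf v\in W$.

Otherwise let $\mathbf v^\perp$ be the component of $\mathbf v$ orthogonal to $W$. Its squared norm is a ratio of positive integer Gram determinants, so Hadamard's inequality gives $\|\mathbf v^\perp\|\ge\Lambda^{-D}$. Put $\alpha=\mathbf u'\cdot\mathbf v^\perp/\|\mathbf v^\perp\|$, and let $\pi$ be the orthogonal projection onto $W$.

Comparing $W$ with $\{\mathbf 0\}$ in the maximum gives $\|\pi\mathbf u'\|\le Q^j$. Comparing it with $W+\mathbb R\mathbf v$ gives $\alpha^2\ge Q^{2j+2}-Q^{2j}\ge\frac89Q^{2j+2}$. On the other hand,
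$$\alpha\|\mathbf v^\perp\|=\mathbf u'\cdot\mathbf v-(\pi\mathbf u')\cdot\mathbf v\le\Lambda^2+\Lambda Q^j\le2\Lambda^2Q^j,$$
so $\alpha\le\frac23Q^{j+1}$. These bounds force $\alpha<0$. Hence
$$\operatorname{dist}(\mathbf u,W)^2=\operatorname{dist}(\mathbf u',W)^2-2\alpha\|\mathbf v^\perp\|+\|\mathbf v^\perp\|^2\ge\operatorname{dist}(\mathbf u',W)^2.\qquad □$$

THEOREM 2. *Let $\mathcal C$ be the class of chunking samples with local rational features and sentences of at most three words that are ranker-separable with $B=74$ and start-end separable with $A=18$ and one false positive.*

1. *On some sample in $\mathcal C$ with three sentences, the FR-Perceptron converges under no fair schedule.*
2. *For infinitely many $m$, there is a sample in $\mathcal C$ with $m$ sentences on which it converges only after $2^{\Omega(m)}$ mistakes, under every fair schedule.*
3. *Deciding convergence under the cyclic schedule, for samples with explicitly given local rational features, is PSPACE-complete. Hardness holds on samples in $\mathcal C$ whose answer is the same for all fair schedules.*

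*On the samples used for parts 1 and 2 and for hardness, deleting the false positive or disabling the filter leaves exactly two mistakes.*

*Proof.* For part 1, apply Lemma 6 to the net with $\mu_0=\{1,2\}$ and rules $\{1,2\}\to\{3,4\}$ and $\{3,4\}\to\{1,2\}$. For part 2, apply Lemmas 5 and 6 to a machine that runs a binary counter on $s$ cells and halts on overflow. For hardness, apply them to a polynomial-space machine that halts exactly on the members of a PSPACE-complete language. The final claim is part of Lemma 6.

For membership in PSPACE, multiply all features by a common denominator, which changes no prediction. Each of the three weight vectors receives updates from a finite set of integer vectors of polynomial bit length. Each update has a nonpositive inner product with the current vector. For the ranker this is (1), and for the filters it was observed in the proof of Lemma 1. Neither fact uses separability.

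By Lemma 7, every reachable state is described by $\ell$ bits, with $\ell$ polynomial in the input size. Simulate $2^\ell$ epochs, decoding by enumeration, which takes polynomial space. If some epoch has no mistake, the algorithm has converged. Otherwise a state has recurred at an epoch boundary, and the mistakes repeat forever. □

## 5. Features that Depend on Context

The chunker of CMC lets the features of a phrase depend on up to three chunks to its left. Inequality (1) can then fail, and the ranker can hold unbounded counters.

### 5.1. Nets with Counters

DEFINITION 4. *A counter net is a net with a distinguished place $f\notin\mu_0$ and two counters $\nu_1,\nu_2$, both initially 2. A rule may carry a label $\mathrm{inc}_j$ or $\mathrm{dec}_j$, which does not affect when it is enabled. Firing an $\mathrm{inc}_j$ rule also increments $\nu_j$. Firing a $\mathrm{dec}_j$ rule when $\nu_j>0$ also decrements $\nu_j$ and removes $f$ from the marking; when $\nu_j=0$ the label has no effect. A $\mathrm{dec}_j$ rule must have $f\notin I_t\cup O_t$, and $f$ must be marked whenever the run enables such a rule.*

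LEMMA 8. *Halting is undecidable for deterministic counter nets.*

*Proof.* Halting is undecidable for two-counter programs (Minsky, 1967). The initial values may be fixed at 2, since a prefix of the program can reset them. Represent line $l$ by a fresh pair $J_l$, and let $\mu_0$ be the pair of the first line. A halting line has no rule. For "increment $\nu_j$ and go to $l'$", take a fresh pair $J$, the rule $J_l\to J$ labeled $\mathrm{inc}_j$, and the rule $J\to J_{l'}$.

For "if $\nu_j=0$ go to $l'$, else decrement $\nu_j$ and go to $l''$", take a fresh pair $J$, fresh places $p_1,\dots,p_4$, and the rules
$$\begin{aligned}
&J_l\to J\cup\{f\}, && J\to\{p_1,p_2\}\ \text{ labeled }\mathrm{dec}_j,\\
&\{p_1,f\}\to\{p_3\}, && \{p_2,p_3\}\to J_{l'},\\
&\{p_1,p_2\}\to\{p_4,f\}, && \{p_4,f\}\to J_{l''}.
\end{aligned}$$
After the first row the marking is $\{p_1,p_2,f\}$ if the counter was zero, and then only the second row can proceed. Otherwise it is $\{p_1,p_2\}$, and only the third row can proceed. □

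### 5.2. Simulating a Counter Net

Let $\mathbf f$ be the coordinate vector of the place $f$. Put $\mathbf a_t=2\mathbf g_j$ if $t$ is labeled $\mathrm{inc}_j$, and $\mathbf a_t=\mathbf 0$ otherwise. Put $\mathbf d_t=2\mathbf g_j$ if $t$ is labeled $\mathrm{dec}_j$, and $\mathbf d_t=-\mathbf h$ otherwise.

The sample $S'(\mathcal N)$ consists of $Z$ and, for each rule $t$, a sentence $X'_t$ with the five words
$$\mu_0+\tfrac32\mathbf c,\qquad\mathbf v_t+\mathbf c,\qquad2\mathbf b-\mathbf v_t,\qquad\mathbf b,\qquad\mathbf f.$$
The gold solution consists of the first four singletons. We set
$$\phi(1,1)=\phi(3,3)=\mathbf h,\quad \phi(2,2)=4\mathbf h-\mathbf r+3\mathbf g_1+3\mathbf g_2,\quad \phi(1,3)=2\mathbf h+2\mathbf r-\mathbf a_t.$$
Two phrases depend on the chunks to their left:

| Context | $\phi(4,4)$ | $\phi(5,5)$ |
|---|---|---|
| contains $(1,3)$ | $\mathbf h+\mathbf a_t$ | $\mathbf d_t$ |
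| does not contain $(1,3)$ | $\mathbf h$ | $-\mathbf h$ |

All other phrase features are zero.

Under $\mathbf h+\mathbf r$, the gold solution of $X_t'$ scores 6 and every other solution scores at most 5. The coordinates of $\Phi(y)-\Phi(z)$ along $\mathbf h,\mathbf r,\mathbf g_1,\mathbf g_2$ are at most $8,3,5,5$ in absolute value. So the sample is ranker-separable with $B=246$. Taking $\mathbf w_S^*=\mathbf w_E^*=(2\mathbf b+2\mathbf c-\mathbf f)/3$ gives $\gamma=1/3$. Hence it is start-end separable with $A=81$, and the word of $Z$ is the only false positive.

LEMMA 9. *The conclusions of Lemma 6 hold for $S'(\mathcal N)$, for every deterministic counter net $\mathcal N$.*

*Proof.* Put $\rho_j=2\nu_j-1$, an odd integer that is at least $-1$. The high and low states now have
$$\mathbf w_S=\mathbf w_E=\mu+\beta\mathbf c+3\mathbf b,\qquad \mathbf w=7\mathbf h+\sigma\mathbf r+\rho_1\mathbf g_1+\rho_2\mathbf g_2,$$
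with $(\beta,\sigma)=(\frac52,-1)$ and $(\frac32,1)$, respectively.

As before, the first mistake adds the gold words of some $X'_t$ to both filters, and the second adds the gold features of some $X'_t$ to the ranker. The sums are $\mu_0+\frac52\mathbf c+3\mathbf b$ and $7\mathbf h-\mathbf r+3\mathbf g_1+3\mathbf g_2$. This is the high state of the initial configuration. The sentence $Z$ is correct in low states, and turns each high state into the corresponding low state.

In $X'_t$, words 1, 3 and 4 are always accepted. Word 2 is rejected exactly when the state is low and $t$ is enabled. Word 5 is accepted exactly when $f\in\mu$. We compare two classes of solutions.

*Solutions without $(1,3)$.* The gold singletons score $7$, $28-\sigma+3\rho_1+3\rho_2$, $7$ and $7$, all positive. The phrase $(5,5)$ scores $-7$. Any longer candidate scores 0 and covers an accepted gold word. So the unique best solution in this class consists of the accepted gold singletons. It scores 21 if word 2 is rejected, and $49-\sigma+3\rho_1+3\rho_2$ otherwise.

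*Solutions with $(1,3)$.* Here $(4,4)$ scores at least 5 and $(4,5)$ scores 0, so the best solution contains $(4,4)$. The terms in $\mathbf a_t$ cancel, and $(1,3)$ and $(4,4)$ together score $21+2\sigma$. The score of $(5,5)$ is never zero. This phrase is included exactly when $f\in\mu$, $t$ is labeled $\mathrm{dec}_j$ and $\nu_j>0$, in which case it contributes $2\rho_j$.

If word 2 is accepted, the gold solution beats the second class by at least
$$28-3\sigma+3\rho_1+3\rho_2-\max(0,2\rho_1,2\rho_2)\ge19,$$
so $X'_t$ is correct.

If word 2 is rejected, then $\sigma=1$ and the second class wins. The feedback adds $\mathbf v_t+\mathbf c$ to both filters. The missed phrases $(1,1),(3,3)$ and the wrong phrase $(1,3)$ change the ranker by $-2\mathbf r+\mathbf a_t$. The phrase $(4,4)$ is correct and causes no update. If $(5,5)$ is predicted, the feedback also subtracts $2\mathbf g_j$ from the ranker and $\mathbf f$ from both filters. In every case the result is the high state of the configuration obtained by firing $t$.

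The mistakes are now counted as in Lemma 6, also when $Z$ is deleted. The margin of 19 holds whether or not word 5 is accepted, so the argument for the disabled filter carries over too. □

THEOREM 3. *Consider chunking samples with rational features and sentences of at most five words, whose phrase features depend on at most two preceding chunks, and which are ranker-separable with $B=246$ and start-end separable with $A=81$ and one false positive.*

1. *Convergence of the FR-Perceptron is undecidable, even on samples whose answer is the same for all fair schedules.*
2. *No computable function of the sample bounds the number of mistakes in all convergent cyclic runs.*

*Proof.* Part 1 follows from Lemmas 8 and 9. Given a bound as in part 2, we could decide convergence by running the cyclic schedule until an epoch has no mistake or the bound is exceeded. □

With features that depend on context, the phrase-by-phrase rule of CMC can differ from the global update $\Phi(y)-\Phi(\hat y)$ that their analysis uses when the gold solution passes the filter. Theorem 3 holds under either reading. In our runs, every mistake of that kind has $\hat y=\emptyset$ or occurs on $Z$, and there the two updates coincide.

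## 6. Conclusions

For local features and under the two hypotheses of CMC, the mistake bound of the FR-Perceptron can be improved to $O(nA\sqrt B+B)$ and no further. It therefore cannot match independent training. The filter hypothesis cannot be relaxed even at one word while Definition 1 is kept unchanged. Sufficient conditions such as Proposition 1 remain possible. Unless NP = PSPACE, however, no condition with polynomial-size, efficiently checkable certificates can characterize convergence, as separability does for the ordinary perceptron.

These obstacles belong to the feedback rule, since the unfiltered perceptron learns our simulating samples with two mistakes. The results concern the training iterates on constructed features. They make no claim about averaged predictions or about natural-language data. The lower bound of Theorem 1 also uses a chosen order of the examples, unlike Theorems 2 and 3. We leave open the worst-case expected number of mistakes under both hypotheses when the order is random.

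## References

Abbe, E., & Sandon, C. (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.

Amaldi, E., & Hauser, R. (2005). Boundedness theorems for the relaxation method. *Mathematics of Operations Research*, *30*(4).

Block, H. D., & Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, *26*, 229–235.

Carreras, X., Màrquez, L., & Castro, J. (2005). Filtering-ranking perceptron learning for partial parsing. *Machine Learning*, *60*, 41–71.

Chatziafratis, V., Roughgarden, T., & Wang, J. R. (2019). On the computational power of online gradient descent. In *Proceedings of COLT*. arXiv:1807.01280.

Collins, M. (2002). Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In *Proceedings of EMNLP*.

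Collins, M., & Roark, B. (2004). Incremental parsing with the perceptron algorithm. In *Proceedings of ACL*.

Daumé III, H., & Marcu, D. (2005). Learning as search optimization: Approximate large margin methods for structured prediction. In *Proceedings of ICML*.

Freund, Y., & Schapire, R. E. (1999). Large margin classification using the perceptron algorithm. *Machine Learning*, *37*(3), 277–296.

Huang, L., Fayong, S., & Guo, Y. (2012). Structured perceptron with inexact search. In *Proceedings of NAACL-HLT*.

Jones, N. D., Landweber, L. H., & Lien, Y. E. (1977). Complexity of some problems in Petri nets. *Theoretical Computer Science*, *4*, 277–299.

Kulesza, A., & Pereira, F. (2007). Structured learning with approximate inference. In *Advances in Neural Information Processing Systems 20*.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Mohri, M., & Rostamizadeh, A. (2013). Perceptron mistake bounds. arXiv:1305.0208.

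Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, Vol. XII, pp. 615–622.
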